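# THE PRICE OF GEODESIC CONVEXITY IN SMOOTH AND SINGULAR PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a curved parameter space remove the dimension cost of convex losses? We study finite binary classes represented by geodesically convex surrogate losses that dominate the classification error and vanish at a witness for each target. The answer depends on whether the space may branch. On every complete Riemannian manifold, with no curvature or margin assumption, the dimension obeys Forster's spectral bound up to a factor of 9. Parities on $d$ bits therefore need at least $2^{d/2}/9$ dimensions. On finite CAT(0) complexes, the optimal dimension for parities is exactly $d$, and it is $\Theta(\log N)$ for almost all $N\times N$ sign matrices. Every such matrix admits dimension $O(\varepsilon^{-1}\log N)$ after a random modification that changes each entry with probability at most $\varepsilon$. These bounds follow from a geometric theorem: the order complex of every finite lattice is CAT(0) under an orthoscheme metric with rapidly growing edge lengths. We also prove that no Hadamard space improves on the Euclidean condition number for parities. The results concern representation and do not supply efficient algorithms.

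## 1 INTRODUCTION

Convex training losses restrict what a model with few parameters can express. Anonymous (2026) proved that a bounded predictor with $q$ parameters and nearly convex squared losses realizes, at sufficient margin, only matrices of sign-rank at most $q+1$. A family of small ReLU networks computing parities then needs exponentially many parameters. Chornomaz et al. (2025) obtained the same sign-rank bound for exact reductions to arbitrary convex losses on $\mathbb R^q$.

Both arguments separate convex hulls by a hyperplane, and both depend on the choice of coordinates. The main benefit of convexity needs less. If each loss is convex along the geodesics of some metric, then every local minimum of every training objective is global. This leads to the coordinate-free form of the question:

> If the geometry of the parameter space may be designed together with the model, does convexity still cost exponentially many dimensions?

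We consider two standard settings for geodesically convex optimization: complete Riemannian manifolds (Udrişte, 1994) and Hadamard spaces, whose geodesics may branch (Bačák, 2014).

**Results.** Our main construction represents a sign matrix by convex surrogate losses on a CAT(0) complex. Its dimension is the length of the longest chain of intersections of the targets' positive sets (Theorem 2). It rests on a CAT(0) metric for arbitrary finite lattices (Theorem 3). The dimension is logarithmic for almost all square matrices, and for every matrix if a fixed probability of error is allowed (Corollary 5).

We then extend Forster's lower bound to all complete Riemannian manifolds (Theorem 6). For parities, the two theorems give dimension exactly $d$ on complexes and at least $2^{d/2}/9$ on manifolds (Corollary 8). Finally, we determine the optimal condition number for parities over all Hadamard spaces (Theorem 9).

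**Position relative to prior work.** Brady & McCammond (2010) introduced orthoscheme complexes of posets. With the standard metric, these are CAT(0) for modular lattices and semilattices (Haettel et al., 2016; Chalopin et al., 2020; Hirai, 2019), but not for all lattices. Hamada & Hirai (2021) used the modular case for convex optimization. Tounai (2016) allowed general edge lengths for locally distributive semilattices. Haettel (2021) treated all bounded graded lattices in the $\ell^\infty$ metric and obtained injective spaces, which need not be CAT(0). Theorem 3 keeps Euclidean cells and assumes nothing about the finite lattice. The parity lattice is modular, so the existence of a CAT(0) metric on it was known. Our results for random and arbitrary matrices use the general theorem.

The Euclidean spectral bound is due to Forster (2002). Projective planes were used as obstacles to Euclidean representation by Tancer (2010) and Alon et al. (2016). Our lower bound borrows Forster's idea of rescaling vectors, in a regularized form close to the leverage-score reweighting of Cohen et al. (2015). The new step is to choose the rescaling and a point of the manifold simultaneously. A reduction to sign-rank is impossible, because surfaces already represent matrices of unbounded sign-rank (Appendix B).

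## 2 SETTING AND THE ROLE OF THE ASSUMPTIONS

Let $S\in\{-1,1\}^{X\times C}$ be a finite sign matrix, with inputs as rows and targets as columns. A function on a geodesic space $\Theta$ is *convex* if it is convex along every constant-speed local geodesic.

A *convex representation* of $S$ on $\Theta$ consists of continuous convex losses $\ell_{x,y}:\Theta\to[0,\infty)$ and witnesses $\theta_c\in\Theta$ such that

$$\max\{\ell_{x,+}(\theta),\ell_{x,-}(\theta)\}\ge1\quad(\theta\in\Theta),\qquad \ell_{x,S_{xc}}(\theta_c)=0. \tag{1}$$

The model predicts a label of smaller loss, so each mistake costs at least one. Every dataset labeled by a target gives a convex objective, all of whose minimizers classify that dataset correctly.

**Parameter spaces.** A geodesic space is CAT(0) if the midpoint $m$ of any points $a,b$ satisfies

$$d(z,m)^2\le\tfrac12d(z,a)^2+\tfrac12d(z,b)^2-\tfrac14d(a,b)^2\qquad\text{for all }z. \tag{2}$$

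A *Hadamard space* is a complete CAT(0) space. A *Hadamard complex* is a finite complex of Euclidean simplices whose path metric is CAT(0). Manifolds are smooth, connected, without boundary, and of positive dimension.

Suppose that, in a Hadamard space, each row has its positive and negative witnesses in closed convex sets $K_+,K_-$ at distance $\delta>0$. Then the losses $2d(\cdot,K_\pm)/\delta$ satisfy (1). Constant rows use constant losses. The weakly convex models of Anonymous (2026), below their curvature threshold, have disjoint witness hulls and so yield representations on $\mathbb R^q$.

**Why surrogate losses are allowed.** For exact fitting with two-sided squared loss, curvature gives no advantage.

**Proposition 1 (Squared loss linearizes).** *Let $\Theta$ be a complete Riemannian manifold or a Hadamard complex of dimension $q$. Suppose $h_\theta(x)\in[-1,1]$, both losses $(h_\theta(x)\mp1)^2$ are convex, and $h_{\theta_c}(x)=S_{xc}$. Then $S$ has sign-rank at most $q+1$.*

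*Proof.* By Rademacher's theorem, all the losses are differentiable at some point $o$. In a complex, take $o$ inside a maximal simplex. The predictions, being scaled differences of the losses, are differentiable there too. Let $v_c$ be the initial velocity of a geodesic from $o$ to $\theta_c$.

If $|h_o(x)|<1$, convexity gives $S_{xc}\langle\nabla h_o(x),v_c\rangle>0$. If $|h_o(x)|=1$, the gradient vanishes. Then $o$ minimizes both losses, which forces the row to be constant. Constant rows add at most one to the rank. □

## 3 A CHAIN-LENGTH REPRESENTATION BOUND

The *positive set* of a target $c$ is $\{x:S_{xc}=1\}$. The *height* of $S$ is the largest $k$ for which there is a chain $F_0\subsetneq\cdots\subsetneq F_k$ of intersections of nonempty families of positive sets.

**Theorem 2 (Height bounds dimension).** *A sign matrix of height $k$ has a convex representation on a Hadamard complex of dimension $k$. With $n=k+1$, the Lipschitz constant of the losses times the diameter of the complex is at most $16\sqrt n\,(400n^4)^k$.*

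**The metric.** Fix $n\ge1$ and put $\gamma=1/(400n^4)$. Call a finite poset $P$ with weights $W_a>0$ *admissible* if:

- its chains have at most $n$ elements;
- adjoining new least and greatest elements $\hat0,\hat1$ gives a lattice $\hat P$;
- $W_a\le\gamma^2W_b$ whenever $a<b$.

Let $K(P)$ be the set of formal sums $\theta=\sum_a\lambda_a a$ with nonnegative coefficients supported on a chain. Give the span of each chain the inner product

$$\langle a,b\rangle=W_{\min(a,b)}.$$

This is positive definite: the $i$th element of a chain is realized by $\sum_{l\le i}(W_{a_l}-W_{a_{l-1}})^{1/2}e_l$, where $W_{a_0}=0$. With the path metric, $K(P)$ is the Euclidean cone over the spherical complex $\Sigma(P)$ of its unit vectors.

Write $\mu_a=\sqrt{W_a}\,\lambda_a$ for the coordinates relative to the unit vectors $a/\sqrt{W_a}$. For $a\le b$, these unit vectors have inner product

$$\kappa(a,b)=\kappa(b,a)=\sqrt{W_a/W_b}.$$

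On any chain, their Gram matrix has off-diagonal row sums at most $2\gamma/(1-\gamma)$. Its eigenvalues are therefore at least $1/2$. Sublattices of $\hat P$ will always be required to contain $\hat0$ and $\hat1$.

**Theorem 3 (CAT(0) metrics for arbitrary lattices).** *If $P$ is admissible, then $K(P)$ is CAT(0). For every sublattice $Q\subseteq\hat P$, the function $\sum_{a\notin Q}\mu_a$ is convex on $K(P)$.*

We use three facts from Bridson & Haefliger (1999).

1. In a complex with finitely many cells, a geodesic segment consists of finitely many segments within cells (Chapter I.7).
2. A finite spherical complex is CAT(1) if its vertex links are CAT(1) and it has no closed local geodesic of length less than $2\pi$ (II.5.4). Different components are at infinite distance.
3. Spherical joins of CAT(1) spaces are CAT(1), and the Euclidean cone over a CAT(1) space is CAT(0) (II.3.14–15).

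**Local structure.** Let $\theta$ have support $\tau$. A *gap* is an open interval $I=(m,m')$ of $\hat P$ between consecutive elements of $\tau\cup\{\hat0,\hat1\}$. For $a\in I$, put

$$\beta_a=\frac{W_a-W_m}{W_{m'}-W_m},\qquad a^\perp=a-(1-\beta_a)m-\beta_am'.$$

Here $\hat0$ is the zero vector and has weight zero. If $m'=\hat1$, set $\beta_a=0$ and omit terms involving $m'$. Otherwise $\beta_a\le W_a/W_{m'}\le\gamma^2$.

Direct calculation shows that $a^\perp$ is orthogonal to the elements of $\tau$ and of the other gaps, and that

$$\langle a^\perp,b^\perp\rangle=(W_a-W_m)(1-\beta_b)\qquad(a\le b\text{ in }I). \tag{3}$$

Thus the vectors $a^\perp/(1-\beta_a)$ generate the cone $K(I)$ with weights $(W_a-W_m)/(1-\beta_a)$. For $a<b$, the ratio of these weights is at most $W_a/W_b$, so $I$ is admissible. The tangent cone at $\theta$ is the metric product

$$\operatorname{span}(\tau)\times\prod_I K(I). \tag{4}$$

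Now let a local geodesic in $K(P)$ or $\Sigma(P)$ pass through $\theta$ at time $t$. Define the jumps in its coordinate derivatives by

$$J_a=\lambda_a'(t+)-\lambda_a'(t-),\qquad j_a=\sqrt{W_a}\,J_a.$$

For $a\notin\tau$ these are nonnegative, and they vanish unless $a$ lies in a gap.

**Lemma 4 (Jump estimates).** *The following hold at time $t$.*

*(i) For every $\psi:P\to\mathbb R$, extended by $\psi(\hat0)=0$,*

$$\sum_a\psi(a)J_a=\sum_{I=(m,m')}\ \sum_{a\in I}J_a\bigl[\psi(a)-(1-\beta_a)\psi(m)-\beta_a\psi(m')\bigr]. \tag{5}$$

*In particular, $J_m\le0$ for $m\in\tau$.*

*(ii) If $z\in P$ is comparable with every element used near time $t$, then the derivative of $\langle\theta,z\rangle$ has a nonpositive jump.*

*(iii) For a sublattice $Q$, put $D=\sum_{a\in\tau\setminus Q}|j_a|$ and $E=\sum_{a\notin\tau\cup Q}j_a$. Then $D\le6\gamma E$.*

*Proof.* Let $v^+=\theta'(t+)$ and $v^-=-\theta'(t-)$. By local minimality, the origin is a midpoint of $v^-$ and $v^+$ in (4). It is therefore a midpoint in each factor. In particular, the components in $\operatorname{span}(\tau)$ cancel:

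$$\sum_{m\in\tau}J_m m+\sum_{I=(m,m')}\sum_{a\in I}J_a\bigl[(1-\beta_a)m+\beta_am'\bigr]=0.$$

This proves (i).

Fix a gap $I$ and an element $z\in I$, and put $\zeta=z^\perp/|z^\perp|$. On $K(I)$, the function

$$b(v)=|v|\cos\angle(v,\zeta)=\lim_{R\to\infty}\bigl(R-d(v,R\zeta)\bigr)$$

is 1-Lipschitz. Angles here are path distances in $\Sigma(I)$, truncated at $\pi$. The components $v_I^\pm$ either both vanish or have equal length and angle $\pi$. The triangle inequality for angles gives $b(v_I^-)+b(v_I^+)\le0$. Also, $b(v)\ge\langle v,\zeta\rangle$ whenever $v$ and $\zeta$ lie in a common cell.

Let $G\subseteq I$ consist of elements comparable with $z$. Delete the terms outside $G$ from $v_I^-$ and $v_I^+$. This moves the two vectors by a total distance of at most $\sum_{a\in I\setminus G}j_a$, so

$$\sum_{a\in G}J_a\langle a^\perp,\zeta\rangle\le\sum_{a\in I\setminus G}j_a. \tag{6}$$

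In (ii), the jump is zero if $z\in\tau$. Otherwise $z$ lies in a gap $I$. Take $G$ to be all elements of $I$ comparable with $z$. The jump is $|z^\perp|$ times the left side of (6), and the right side is zero.

For (iii), take $G=I\cap Q$ and put $E_I=\sum_{a\in I\setminus Q}j_a$. Let $e\notin Q$ be an endpoint of $I$. By (5) and $\beta_a\le W_a/W_{m'}$, this gap contributes at most $\sum_{a\in I}j_a\kappa(a,e)$ to $|j_e|$. The terms outside $G$ total at most $\gamma E_I$.

If $G$ is nonempty, let $z$ be its join when $e=m'$, and its meet when $e=m$. Since $z\in Q$ and $e\notin Q$, we have $z\in I$. For $a\in G$, equation (3) gives

$$\langle a^\perp,\zeta\rangle\ge(1-\gamma^2)^2\sqrt{W_a}\,\kappa(a,z)\ge\tfrac12\sqrt{W_a}\,\kappa(a,z).$$

Hence $\sum_{a\in G}j_a\kappa(a,z)\le2E_I$ by (6). Moreover, $\kappa(a,e)=\kappa(a,z)\kappa(z,e)\le\gamma\kappa(a,z)$. The gap therefore contributes at most $3\gamma E_I$ to each endpoint outside $Q$. Summing over the gaps proves (iii). □

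*Proof of Theorem 3.* Along a geodesic in $K(P)$, the function $\sum_{a\notin Q}\mu_a$ is piecewise linear. Its derivative has jumps $E-D\ge0$, so it is convex.

We show that $\Sigma(P)$ is CAT(1) by induction on $|P|$, starting from the empty poset. By (4), the link of a vertex $m$ is the spherical join of the complexes of the two smaller admissible posets $(\hat0,m)$ and $(m,\hat1)$. It is thus CAT(1). It remains to exclude a unit-speed closed local geodesic $\theta(t)$ of length less than $2\pi$.

On such a loop we have, as distributions,

$$\mu_a''+\mu_a=\sum_tj_a(t)\,\delta_t. \tag{7}$$

The Gram matrices are nonnegative with eigenvalues at least $1/2$, so $\mu_a\le1$ and $|\mu_a'|\le2$. Since $|\theta|=1$, some coordinate is at least $1/n$ at each time. No coordinate is positive on the whole loop, since its jumps would all be nonpositive and (7) would give $\int\mu_a\le0$.

Call a component of $\{t:\mu_a(t)>0\}$ an *arc* of $a$. Call it *long* if its length is at least $\pi-\delta$, where $\delta=40\gamma n^2=1/(10n^2)$.

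*Step 1: relatively large coordinates have long arcs.* Let $Q$ be a sublattice, and suppose $A=\max_{t,\,a\notin Q}\mu_a(t)$ is positive. Summing (7) over $a\notin Q$ and integrating gives $\sum_t(E-D)\le2\pi nA$. By Lemma 4(iii),

$$\sum_tD\le\frac{6\gamma}{1-6\gamma}\,2\pi nA\le40\gamma nA.$$

Suppose an arc $(0,L)$ of some $a\notin Q$ has length $L<\pi$. Solving (7) with zero boundary values gives

$$\mu_a(t)=\sum_{0<s<L}|j_a(s)|\,\frac{\sin(\min(s,t))\,\sin(L-\max(s,t))}{\sin L}\le20\gamma nA\tan\frac L2.$$

If $\mu_a$ reaches $A/n$ on this arc, then $\pi-L\le2\cot(L/2)\le\delta$. Thus every arc on which a coordinate outside $Q$ reaches $A/n$ is long.

Let $V$ be the set of elements that have a long arc. We obtain two consequences.

- (a) Every arc on which the coordinate reaches $1/n$ is long. For this, take $Q=\{\hat0,\hat1\}$.
- (b) Every element used by the loop belongs to the sublattice $Q$ generated by $V$. Otherwise, an element attaining $A$ would lie in $V\setminus Q$.

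*Step 2: the long arcs split into groups.* Form a graph on the long arcs, joining two when they are disjoint. Nonadjacent arcs overlap, so their elements are distinct and comparable. Alternate vertices of a shortest path therefore give a chain, and the path has at most $2n$ vertices.

Two disjoint long arcs leave less than $2\delta$ of the loop uncovered. Each endpoint of one is therefore within $2\delta$ of an endpoint of the other.

Suppose the graph is connected. Fix an endpoint $t_*$ of a long arc. Every long arc then has an endpoint within $4n\delta$ of $t_*$. Choose $a$ with $\mu_a(t_*)\ge1/n$. Its arc through $t_*$ is long by (a), so

$$\mu_a(t_*)\le2\cdot4n\delta<1/n.$$

This contradiction shows that the graph is disconnected.

*Step 3: the loop lies in the star of a vertex.* By Step 2, the incomparability graph on $V$ is disconnected. Let $U$ be one of its components. If an element of $V\setminus U$ is above some $a\in U$, it is also above every neighbor of $a$ in $U$. Hence each element of $V\setminus U$ is above all of $U$ or below all of $U$. It follows that $V$ splits into nonempty sets $V^-,V^+$ with every element of $V^-$ below every element of $V^+$.

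The join $z$ of $V^-$ lies in $P$ and is comparable with all of $V$. The elements comparable with $z$ form a sublattice, so by (b) they include every element used by the loop. The function $f(t)=\langle\theta(t),z\rangle$ is therefore defined and positive everywhere. Lemma 4(ii) gives $f''+f\le0$. Integrating yields $\int f\le0$, a contradiction. □

*Proof of Theorem 2.* Let $P$ be the set of intersections of nonempty families of positive sets, ordered by inclusion. It is closed under intersection, so $\hat P$ is a lattice. Let $r(F)\in\{1,\ldots,n\}$ be the largest size of a chain in $P$ with top element $F$. The weights $W_F=\gamma^{-2(r(F)-1)}$ are admissible. Define

$$\Theta=\Bigl\{\theta\in K(P):\sum_F\lambda_F=1\Bigr\}.$$

This is the order complex of $P$, and it has dimension $k$.

Along a geodesic, the derivative of $\sum_F\lambda_F$ has nonnegative jumps by (5). The same function equals $\langle\theta,F_{\min}\rangle$, where $F_{\min}$ is the least element of $P$. Its jumps are therefore also nonpositive, by Lemma 4(ii). The function is affine along geodesics, so $\Theta$ is convex in $K(P)$ and hence CAT(0). This argument applies equally when $P$ is any finite lattice.

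Take each target's positive set, viewed as a vertex, as its witness. Define

$$\ell_{x,+}=2\sum_{F\not\ni x}\mu_F,\qquad \ell_{x,-}=\Bigl(4\sum_F\psi_x(F)\lambda_F-1\Bigr)_+,\qquad \psi_x(F)=\mathbf 1[x\in F]+\frac{r(F)}{4n}.$$

The sets containing $x$, together with $\hat0$ and $\hat1$, form a sublattice. Thus $\ell_{x,+}$ is convex by Theorem 3. For $\psi_x$, each bracket in (5) is at least $1/(4n)-\tfrac54\gamma^2>0$. Thus $\ell_{x,-}$ is convex as well.

The correct loss vanishes at each witness. If $\sum_{F\ni x}\lambda_F\le1/2$, then $\ell_{x,+}\ge1$ because all weights are at least one. Otherwise $\ell_{x,-}\ge1$. This proves (1).

Within a simplex, $\sum_F|\Delta\mu_F|\le\sqrt{2n}\,|\Delta\theta|$, so both losses are $8\sqrt n$-Lipschitz. Every point of $\Theta$ is within $\gamma^{-k}$ of the cone point, so the diameter is at most $2\gamma^{-k}$. □

A parameter is thus a probability distribution on a chain of sets. Each set is an intersection of at most $k+1$ positive sets, so a parameter is specified by $k$ real coordinates and at most $(k+1)^2$ target indices.

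**Corollary 5 (Logarithmic dimension).** *Put $L=\ln(2|X||C|)$. The following dimension bounds hold for convex representations on Hadamard complexes.*

*(i) A uniformly random sign matrix admits dimension at most $\lceil4L\rceil$, with probability at least $1-1/(4|X||C|)$.*

*(ii) For every $S$ and $0<\varepsilon\le1$, there is a distribution over matrices $S'$, each admitting dimension at most $\lceil4L/\varepsilon\rceil$, such that $\Pr[S'_{xc}\ne S_{xc}]\le\varepsilon$ for all $x,c$.*

*(iii) Every $S$ is the entrywise maximum of two matrices admitting dimension at most $\lceil4L\rceil$.*

*Proof.* Given a chain $F_0\subsetneq\cdots\subsetneq F_k$, choose $x_i\in F_i\setminus F_{i-1}$. Choose also a target $c_i$ that is positive on $F_{i-1}$ and negative on $x_i$. These rows are distinct, these columns are distinct, and $S_{x_lc_i}=1$ for $l<i$.

Suppose the entries of a random matrix are independent, each negative with probability at least $\eta$. A union bound gives

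$$\Pr[\text{height}\ge k]\le\bigl(|X||C|\,e^{-\eta(k-1)/2}\bigr)^k.$$

For $k=\lceil2L/\eta\rceil+1$, this is at most $2^{-k}\le1/(4|X||C|)$.

Part (i) is the case $\eta=1/2$. For (ii), make each positive entry negative independently with probability $\varepsilon/2$, and condition on the height bound, which has probability at least $3/4$. For (iii), assign each positive entry to one of two matrices by a fair coin, and make all remaining entries negative. Both matrices satisfy the height bound with probability at least $1/2$. Theorem 2 applies in each case. □

For example, any family of classifiers on $\{-1,1\}^d$ given by ReLU networks with $s$-bit descriptions admits dimension $O((d+s)/\varepsilon)$ in the sense of (ii). This is the pointwise notion of error used for probabilistic sign-rank (see Kamath et al., 2020).

## 4 AN EXPONENTIAL SEPARATION FROM SMOOTH PARAMETER SPACES

For $0<p\le1/2$, define a matrix $R$ by $R_{xc}=(1-p)/p$ if $S_{xc}=1$ and $R_{xc}=-1$ otherwise. The choice $p=1/2$ gives $R=S$.

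**Theorem 6 (Forster's bound on manifolds).** *If $S$ has a convex representation on a complete Riemannian manifold of dimension $q$, then for every $0<p\le1/2$,*

$$\boxed{q\ge\frac{\sqrt{|X||C|}}{9\,\|R\|_{\mathrm{op}}}.} \tag{8}$$

A convex function $f$ on a manifold is locally Lipschitz. Its directional derivative

$$f'(\theta;v)=\inf_{t>0}\frac{f(\exp_\theta tv)-f(\theta)}{t}$$

is sublinear in $v$, and so equals the maximum of $\langle g,v\rangle$ over subgradients $g$ (Udrişte, 1994, Chapter 3). As an infimum of continuous functions, it is upper semicontinuous in $(\theta,v)$.

We need approximate stationary points that depend continuously on the weights of the inputs. Write $\Delta_X$ for the probability simplex on $X$. The next lemma is proved in Appendix A.

**Lemma 7 (Continuous approximate stationarity).** *Let $f_x\ge0$ be convex on a complete Riemannian manifold $\Theta$, and put $F_\pi=\sum_x\pi_xf_x$. For every $o_0\in\Theta$ and $\varepsilon>0$, there is a continuous map $o:\Delta_X\to\Theta$ such that*

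$$F_\pi'(o(\pi);v)\ge-\frac{\varepsilon|v|}{1+d(o(\pi),o_0)}\qquad\text{for all }\pi,v.$$

*Proof of Theorem 6.* Suppose (8) fails. We will find a direction of substantial descent at one of these approximate stationary points.

*Step 1: directions toward the witnesses.* For each $c$, there is a continuous vector field $v_c$ satisfying

$$\ell'_{x,S_{xc}}(\theta;v_c(\theta))<\tfrac12-\ell_{x,S_{xc}}(\theta)\quad(x\in X),\qquad |v_c(\theta)|<1+d(\theta,\theta_c). \tag{9}$$

At a single point, take the initial velocity of a minimizing geodesic that reaches $\theta_c$ at time one. The conditions are open in $(\theta,v)$ and convex in $v$. A partition of unity therefore combines local extensions into a global field.

Put $f_x=\max\{\ell_{x,+},\ell_{x,-}\}\ge1$. Fix $o_0$, let $\Gamma=1+\max_cd(o_0,\theta_c)$, and apply Lemma 7 with $\varepsilon=1/(32\Gamma)$. Let $\Lambda$ bound all subgradients of the losses on the compact set $o(\Delta_X)$. Put $\nu=2q/|C|$, and choose $\eta>0$ with $\Lambda\sqrt{\eta/\nu}\le|C|/8$.

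*Step 2: a simultaneous choice of point and scaling.* For $\pi\in\Delta_X$ and $w\in[0,1]^C$, work in the tangent space at $o(\pi)$ and define

$$B=\eta I+\sum_cw_c^2v_cv_c^\top,\qquad u_c=w_cB^{-1/2}v_c,$$

$$D_x=\nu\Bigl|\sum_cR_{xc}u_c\Bigr|^2+\Bigl\|\sum_cR_{xc}u_cu_c^\top\Bigr\|_F^2+\Bigl(\frac1{|C|}\sum_cR_{xc}w_c\Bigr)^2.$$

The numbers $|u_c|^2$ and $D_x$ are continuous in $(\pi,w)$, and $\sum_c|u_c|^2\le q$. By Brouwer's theorem, the map

$$(\pi,w)\longmapsto\Bigl(\operatorname{proj}_{\Delta_X}(\pi-D),\ \operatorname{proj}_{[0,1]^C}\bigl(w_c+\nu-|u_c|^2\bigr)_c\Bigr)$$

has a fixed point. We work at this point from now on.

The distribution $\pi$ is supported on the minimizers of $D_x$. No $w_c$ is zero, because $w_c=0$ implies $u_c=0$. Thus $|u_c|^2\le\nu$, with equality whenever $w_c<1$. At most $q/\nu=|C|/2$ weights are less than one, so $\sum_cw_c\ge|C|/2$. Furthermore,

$$\sum_xD_x\le\|R\|_{\mathrm{op}}^2\Bigl(\nu q+\nu q+\frac1{|C|}\Bigr)\le\frac{5q^2\|R\|_{\mathrm{op}}^2}{|C|}<\frac{5|X|}{81}.$$

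Hence $D_x<1/16$ on the support of $\pi$.

*Step 3: a common descent direction.* Fix $x$ in that support and a label $y$ with $\ell_{x,y}=f_x$ at $o(\pi)$. Let $g$ be any subgradient of $\ell_{x,y}$ there. Put

$$e=-B^{1/2}g,\qquad s=|e|,\qquad \alpha_c=\langle e,u_c\rangle=-w_c\langle g,v_c\rangle.$$

Then $\sum_c\alpha_c^2=s^2-\eta|g|^2$ and $|\alpha_c|\le s\sqrt\nu$.

Set $\omega_c=1+\sigma R_{xc}$, where $\sigma=1$ if $y=1$ and $\sigma=-p/(1-p)$ otherwise. Then $|\sigma|\le1$, and $\omega$ is nonnegative and supported on $\{c:S_{xc}=y\}$. On this set, (9) gives $\alpha_c\ge w_c/2$. Using the third term of $D_x$,

$$Z:=\sum_c\omega_c\alpha_c\ge\frac12\Bigl(\frac{|C|}2-\frac{|C|}4\Bigr)=\frac{|C|}8.$$

We claim that $Z\ge s/(2\sqrt\nu)$. If $s^2\le4\eta|g|^2$, this follows from the choice of $\eta$. Otherwise, the second term of $D_x$ gives

$$s\sqrt\nu\,Z\ge\sum_c\omega_c\alpha_c^2\ge s^2-\eta|g|^2-\frac{s^2}4\ge\frac{s^2}2,$$

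which proves the claim. The first term of $D_x$ now gives

$$\sum_c\alpha_c\ge Z-\frac{s}{4\sqrt\nu}\ge\frac Z2\ge\frac{|C|}{16}.$$

Thus $v=|C|^{-1}\sum_cw_cv_c$ satisfies $\langle g,v\rangle\le-1/16$ for all such $x,y,g$. Consequently $F_\pi'(o(\pi);v)\le-1/16$. But $|v|\le\Gamma(1+d(o(\pi),o_0))$, so Lemma 7 bounds this derivative below by $-1/32$, a contradiction. □

Let $H_d$ be the parity matrix, with entries $(-1)^{x\cdot c}$ for $x,c\in\mathbb F_2^d$. It is the sign matrix, on the Boolean vertices, of the ReLU family of Anonymous (2026).

**Corollary 8 (Separations).** *The least dimension of a convex representation satisfies the following bounds. The second row holds with probability tending to one as $N\to\infty$.*

| Matrix | Hadamard complexes | Complete Riemannian manifolds |
|---|---|---|
| Parities on $d\ge1$ bits | exactly $d$ | at least $2^{d/2}/9$ |
| Uniformly random, $N\times N$ | $\Theta(\log N)$ | at least $\sqrt N/27$ |
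| Points and lines of a projective plane of order $s$ | exactly $2$ | at least $\sqrt s/9$ |

*Proof.* For parities, the intersections of positive sets are the subspaces of $\mathbb F_2^d$, so the height is $d$. For a projective plane, they are lines, points and the empty set, so the height is two. Theorem 2 and Corollary 5 give the upper bounds.

For the matching lower bounds, suppose the targets realize every labeling of $x_1,\ldots,x_r$. Consider the open convex sets $\{\ell_{x_i,y}<1\}$ in a Hadamard complex $\Theta$. By (1), their nerve is the boundary of the $r$-dimensional cross-polytope. By the nerve theorem, their union $U$ is homotopy equivalent to the $(r-1)$-sphere. Since $\Theta$ is contractible, the relative homology of $(\Theta,U)$ is nonzero in degree $r$. The open set $U$ is exhausted by subcomplexes of subdivisions of $\Theta$, so this forces $\dim\Theta\ge r$. The three rows allow $r=d$, $r=\lfloor\frac12\log_2N\rfloor$ with high probability, and $r=2$.

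For manifolds, apply Theorem 6. We have $\|H_d\|_{\mathrm{op}}=2^{d/2}$, and a random sign matrix has norm at most $3\sqrt N$ with high probability. The incidence matrix $A$ of a projective plane satisfies $AA^\top=sI+\mathbf 1\mathbf 1^\top$. With $p=(s+1)/(s^2+s+1)$, this gives $\|R\|_{\mathrm{op}}=\sqrt s/p$. □

## 5 THE OPTIMAL CONDITION NUMBER FOR PARITIES

Define the *condition number* of a representation as the largest Lipschitz constant of its losses times the diameter of its witness set. Theorem 2 gives $2^{O(d\log(d+1))}$ for parities. Exponential growth is unavoidable, even in infinite dimension.

**Theorem 9 (Conditioning of parities).** *For $d\ge1$, the least condition number of a convex representation of $H_d$ on a Hadamard space is exactly $2^{(d+1)/2}$. A Euclidean representation attains it.*

*Proof.* Put $m(c)=\theta_c$. Recursively, let $m(c;s_1,\ldots,s_k)$ be the midpoint of $m(c;s_1,\ldots,s_{k-1})$ and $m(c+s_k;s_1,\ldots,s_{k-1})$. Choose a uniform vector $c$ and an independent uniform ordered basis $s_1,\ldots,s_d$ of $\mathbb F_2^d$. For $k<d$, define

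$$M_k=\mathbb E\,\operatorname{dist}\bigl(m(c;s_1,\ldots,s_k),\,m(c+s_{k+1};s_1,\ldots,s_k)\bigr)^2.$$

For $k\le d-2$, consider the four points $m(c+u;s_1,\ldots,s_k)$ with $u\in\operatorname{span}(s_{k+1},s_{k+2})$. Each of their six pairs has expected squared distance $M_k$. Apply (2) twice to the midpoints of two disjoint pairs. Four squared distances enter with coefficient $1/4$ and two with coefficient $-1/4$. Hence $M_{k+1}\le M_k/2$.

If the witnesses have diameter $\Delta$, some pair at level $d-1$ is therefore at distance at most $\Delta\,2^{-(d-1)/2}$. Let $x\ne0$ be orthogonal to the corresponding $s_1,\ldots,s_{d-1}$. By convexity, $\ell_{x,+}$ vanishes at one point of the pair and $\ell_{x,-}$ at the other. At their midpoint, one of these losses is at least one. Its Lipschitz constant is thus at least $2^{(d+1)/2}/\Delta$.

Conversely, take the standard basis of $\mathbb R^{2^d}$ as witnesses, so that $\Delta=\sqrt2$. For each $x\ne0$, the two witness hulls are at distance $2^{1-d/2}$. The distance losses of Section 2 then have Lipschitz constant $2^{d/2}$. □

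## 6 SCOPE AND CONCLUSION

For parities, the exponential dimension cost of convex surrogate losses persists on every complete Riemannian manifold. It disappears when the parameter space may branch, even though that space keeps unique geodesics and nonpositive curvature. The optimal condition number is the same in Hadamard and Euclidean spaces.

The complexes can have exponentially many cells, and we make no claim that their losses can be minimized efficiently. Corollary 5(ii) represents a modified matrix. It gives no guarantee for training on the unmodified labels.

We have not determined whether every sign matrix has an exact representation on a Hadamard complex of polylogarithmic dimension. By Corollary 5(iii), it would suffice to show that taking the entrywise maximum of two matrices increases the required dimension at most polynomially.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been verified by a proof assistant or an independent expert.

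## REFERENCES

Noga Alon, Shay Moran, and Amir Yehudayoff. Sign rank versus VC dimension. In *COLT*, 2016.

Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

Anonymous. The price of convexity in squared-loss representations. Manuscript under review for ICLR 2027, 2026.

Miroslav Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.

Tom Brady and Jon McCammond. Braids, posets and orthoschemes. *Algebraic & Geometric Topology*, 10, 2010.

Martin Bridson and André Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

Jérémie Chalopin, Victor Chepoi, Hiroshi Hirai, and Damian Osajda. Weakly modular graphs and nonpositive curvature. *Memoirs of the AMS*, 268, 2020.

Bogdan Chornomaz, Shay Moran, and Tom Waknine. On reductions and representations of learning problems in Euclidean spaces. In *STOC*, 2025.

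Michael Cohen, Yin Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, and Aaron Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Thomas Haettel. Lattices, injective metrics and the $K(\pi,1)$ conjecture. arXiv:2109.07891, 2021.

Thomas Haettel, Dawid Kielak, and Petra Schwer. The 6-strand braid group is CAT(0). *Geometriae Dedicata*, 182, 2016.

Masaki Hamada and Hiroshi Hirai. Computing the nc-rank via discrete convex optimization on CAT(0) spaces. *SIAM Journal on Applied Algebra and Geometry*, 5, 2021.

Hamed Hatami, Pooya Hatami, William Pires, Ran Tao, and Rosie Zhao. Lower bound methods for sign-rank and their limitations. In *APPROX/RANDOM*, 2022.

Hiroshi Hirai. A nonpositive curvature property of modular semilattices. arXiv:1905.01449, 2019.

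Pritish Kamath, Omar Montasser, and Nathan Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

Martin Tancer. Non-representability of finite projective planes by convex sets. *Proceedings of the AMS*, 138, 2010.

Shouta Tounai. A criterion for a locally distributive semilattice to have CAT(0) orthoscheme complex. arXiv:1612.08330, 2016.

Constantin Udrişte. *Convex Functions and Optimization Methods on Riemannian Manifolds*. Kluwer, 1994.

Hugh Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## A AUXILIARY DETAILS FOR THE MANIFOLD BOUND

*Proof of Lemma 7.* Let $F\ge0$ be convex on a complete manifold, and let $s(\theta)$ be the least norm of a subgradient at $\theta$. We use the following result of Ambrosio et al. (2008, Corollary 2.4.11 and Theorem 2.4.15). From every starting point there is a locally absolutely continuous curve $\theta_t$, $t\ge0$, along which $s$ is nonincreasing, with $|\dot\theta_t|=s(\theta_t)$ almost everywhere and

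$$F(\theta_0)-F(\theta_T)=\int_0^Ts(\theta_t)^2\,dt.$$

Equality in Cauchy–Schwarz shows that $-\dot\theta_t$ is almost everywhere the subgradient of least norm. If $\xi_t$ is such a curve for another convex function $G$, the first variation inequality along a minimizing geodesic gives, almost everywhere,

$$\frac{d}{dt}\,\frac12d(\theta_t,\xi_t)^2\le F(\xi_t)-F(\theta_t)+G(\theta_t)-G(\xi_t). \tag{10}$$

Let $\theta_t^\pi$ be the curve for $F_\pi$ starting at $o_0$, and put $M=\max_xf_x(o_0)$. The energy identity gives $d(o_0,\theta_t^\pi)\le\sqrt{tM}$. Up to any fixed time, all these curves therefore stay in one compact ball. By (10), $\theta_t^\pi$ is continuous in $\pi$.

Taking $G=0$ and $\xi_t\equiv z$ in (10) gives $F_\pi(\theta_T^\pi)\le F_\pi(z)+d(o_0,z)^2/(2T)$ for every $z$. Thus

$$e_T(\pi)=F_\pi(\theta_T^\pi)-\inf F_\pi$$

decreases to zero. For any $\delta>0$, all $\pi'$ near $\pi$ satisfy $\pi'\ge(1-\delta)\pi$ coordinatewise. Since $f_x\ge0$, it follows that $\inf F_\pi$ is lower semicontinuous in $\pi$. Hence $e_T$ is upper semicontinuous, and Dini's theorem makes its convergence uniform.

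Finally, monotonicity of the slope gives $T\,s(\theta_{2T}^\pi)^2\le e_T(\pi)$. Therefore

$$\bigl(1+d(o_0,\theta_{2T}^\pi)\bigr)\,s(\theta_{2T}^\pi)\le\bigl(1+\sqrt{2TM}\bigr)\sqrt{e_T(\pi)/T}\longrightarrow0$$

uniformly in $\pi$. Take $o(\pi)=\theta_{2T}^\pi$ for sufficiently large $T$. □

## B A BOUNDARY EXAMPLE

**Why Theorem 6 does not reduce to sign-rank.** Negatively curved surfaces represent matrices of unbounded sign-rank. The counting idea below follows Hatami et al. (2022).

Take the points $[k]\times[2k^2]$ as columns, and the lines $y=mx+b$ with $m\in[k]$ and $b\in[k^2]$ as rows. There are $k^4$ incidences. Label nonincident pairs by the side of the line containing the point, and label incident pairs arbitrarily. This gives $2^{k^4}$ matrices. By the bound of Warren (1968) on polynomial sign patterns, only $2^{O(rk^3\log k)}$ matrices of this size have sign-rank at most $r$. Some labeling therefore has sign-rank $\Omega(k/\log k)$.

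Scale the configuration into the Klein model of the hyperbolic plane, where straight segments are geodesics. Between consecutive configuration points on each line, choose a small closed disk that meets no other line, chosen disk or configuration point. Add $\delta\chi(x)$ to the line's equation. Here $\chi$ is smooth, varies only well inside the line's disks, and takes the values $\pm1$ that put each incident point on its prescribed side. For small $\delta$, nonincident points keep their sides.

Each new curve has geodesic curvature $O(\delta)$ in $C^2$, supported inside its own disks. Choose a smooth function $u$ supported in the disks that vanishes on the curves and has this curvature as its normal derivative. It can be taken with $\|u\|_{C^2}=O(\delta)$. Multiplying the metric by $e^{2u}$ makes every curve a geodesic, while the Gaussian curvature remains $-1+O(\delta)$.

For small $\delta$, the resulting surface is a Hadamard space. In each row, the two witness hulls are compact geodesic polygons, possibly degenerate, on opposite open sides of a complete geodesic. The distance losses of Section 2 give a convex representation in dimension two.
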